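\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\exc}{exc}

\begin{document}
\title[The modulus of continuity of martingale optimal transport]{The exact modulus of continuity of martingale optimal transport on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every pair of marginals in convex order on the line we determine, up to universal constants, how far a coupling with martingale defect $\delta$ can be from the set of martingale couplings in nested Wasserstein distance. The answer is $\delta N(\delta)$, where $N(\delta)$ is the least number of atoms of a measure whose potential lies between those of the marginals, up to an error $\delta$. The same quantity gives the local modulus of continuity of martingale optimal transport over Lipschitz convex weak costs, for any number of marginals. Lipschitz estimates therefore hold if and only if a finitely supported measure lies between the marginals in convex order. For two Gaussian marginals the modulus is $\delta\log\log(1/\delta)$.
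\end{abstract}
\maketitle

\section{Introduction: Martingale optimal transport and its modulus of continuity}

Martingale optimal transport (MOT) goes back to \cite{BHP,GHT}, where it serves to compute model-free bounds on option prices. For probability measures $\mu,\nu$ on $\R$ with finite first moments, write $\Pi(\mu,\nu)$ for their couplings. The martingale defect of a coupling $\pi$ with disintegration $(\pi_x)$ is
\[
\epsilon_\pi=\int\Big|\int (y-x)\,\pi_x(dy)\Big|\,\mu(dx).
\]
The martingale couplings form the set $\M(\mu,\nu)=\{\pi\in\Pi(\mu,\nu):\epsilon_\pi=0\}$, and the MOT problem is
\begin{equation}\label{eq:mot}
C(\mu,\nu)=\inf_{\pi\in\M(\mu,\nu)}\int c(x,y)\,\pi(dx,dy).
\end{equation}

Wiesel \cite{W} and, independently, Backhoff-Veraguas and Pammer \cite{BP} proved that $C$ is continuous in the marginals. Wiesel's proof rests on an estimate in the nested Wasserstein distance, which for couplings with first marginal $\mu$ is
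\[
W_1^{nd}(\pi,\tilde\pi)=\inf_{\chi\in\Pi(\mu,\mu)}\int\big(|x-x'|+W_1(\pi_x,\tilde\pi_{x'})\big)\,\chi(dx,dx').
\]
By \cite[Theorem 2.8]{W}, for every uniformly integrable family $\mathfrak P$ and every $\zeta>0$ there is a constant $K$ such that
\begin{equation}\label{eq:wiesel}
\inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\le K\epsilon_\pi+\zeta
\end{equation}
whenever $\nu\in\mathfrak P$ dominates $\mu$ in convex order and $\pi\in\Pi(\mu,\nu)$.

An estimate that is uniform in $\mu$ has to cover the rigid pair $(\nu,\nu)$, so it cannot benefit from any room between the marginals. In this paper we find the true order of the left-hand side of \eqref{eq:wiesel} for each individual pair. We show that
\begin{equation}\label{eq:intro}
\omega_{\mu,\nu}(\delta):=\sup_{\pi\in\Pi(\mu,\nu),\ \epsilon_\pi\le\delta}\ \inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\ \asymp\ \delta N(\delta)
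\end{equation}
with universal constants. Here $N(\delta)$ counts the atoms needed to fit a measure between $\mu$ and $\nu$ up to an error $\delta$ (Definition \ref{def:N}). We then prove two-sided estimates of the same form for the value of the MOT problem with any finite number of marginals. Only first moments are assumed.

The continuity results of \cite{BP,W} were extended to the adapted topology in \cite{BJMP1}, to weak costs in \cite{BJMP2}, and to couplings with an additional information parameter in \cite{JP}. These results are qualitative. Rates have been obtained under further assumptions. Under a barycentre dispersion condition on $\pi$, the left-hand side of \eqref{eq:wiesel} equals $\epsilon_\pi$; see \cite[Proposition 2.4]{W} and \cite{JM}. Guo and Ob{\l}\'oj \cite[Theorem 2.5]{GO} give a rate for a relaxed problem when $c$ is Lipschitz, $\partial_{yy}c$ is bounded and $\nu$ has a second moment. In higher dimensions continuity fails \cite{BJ}, but Mattesini and Wiesel \cite{MW} prove H\"older bounds, with exponent up to $1/2$, for non-degenerate pairs that admit a martingale coupling with density bounded above and below with respect to $\mu\times\nu$. To our knowledge, an estimate that is sharp at every pair is new, as is the resulting criterion for Lipschitz stability.

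Our upper bound uses Wiesel's idea of exchanging mass along a chain of overlapping conditional laws \cite[Section 5]{W}. The new point is that a suitable chain crosses, in a bounded number of steps, any interval on which an affine function separates the potentials of $\mu$ and $\nu$. Conversely, if there is no such function, then every martingale coupling traps some mass in the interval. A single small perturbation of $\nu$ releases mass from all these intervals at once, and this gives the lower bound.

Section \ref{sec:main} contains the statements. Section \ref{sec:approx} lists auxiliary results, whose proofs are in the appendix. Sections \ref{sec:grid} and \ref{sec:thm} establish \eqref{eq:intro}, and Section \ref{sec:rest} treats the value function and the examples.

\section{Main results}\label{sec:main}

\subsection{Notation}
Let $\Pone$ be the set of probability measures on $\R$ with finite first moment, equipped with the Wasserstein distance $W_1$. For $\eta\in\Pone$ we write $\bar\eta$ for its mean and
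\[
u_\eta(z)=\int (y-z)^+\,\eta(dy)
\]
for its potential. We use three standard facts. First, $|u_\eta-u_{\eta'}|\le W_1(\eta,\eta')$. Second, the potentials of measures with mean $x$ are exactly the convex functions $f$ with $f(z)-(x-z)^+\to0$ as $|z|\to\infty$, the measure being $f''$. Third, the convex order $\mu\preceq_c\nu$ holds if and only if $\bar\mu=\bar\nu$ and $u_\mu\le u_\nu$, and by \cite{St} this is equivalent to $\M(\mu,\nu)\ne\emptyset$. Throughout, $\mu,\nu\in\Pone$ satisfy $\mu\preceq_c\nu$.

To \emph{sweep} a unit mass at $y\in(a,b)$ out of $(a,b)$ is to replace it by the probability measure on $\{a,b\}$ with mean $y$, as in \cite{CW}. This leaves the potential unchanged outside $(a,b)$, and raises it at $z\in(a,b)$ by
\begin{equation}\label{eq:green}
g_{a,b}(z,y)=\frac{(z\wedge y-a)(b-z\vee y)}{b-a}\le\frac{b-a}4 .
\end{equation}
Sweeping out all the mass in $(a,b)$ replaces the potential there by its chord. We denote the chord of $u_\mu$ over $[a,b]$ by $L_{a,b}$, and call
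\[
\exc(a,b)=\max_{z\in[a,b]}\big(L_{a,b}(z)-u_\nu(z)\big)
\]
the \emph{excess} of $(a,b)$. It is continuous in $(a,b)$, non-decreasing under inclusion of intervals, and at most $(b-a)/4-\min_{[a,b]}(u_\nu-u_\mu)$.

When we assert that a random variable exists, we allow the probability space to be extended.

\subsection{Projection on to $\M(\mu,\nu)$: an explicit upper bound}
A \emph{grid} is a finite non-empty set $G\subset\R$, and its \emph{cells} are the components of $\R\setminus G$. A cell is \emph{slack} if it is bounded and has excess at most $0$. All other cells are \emph{tight}. We set $d_G(y)=\dist(y,G)$ if $y$ lies in a tight cell, and $d_G(y)=0$ otherwise. The function $d_G$ is $1$-Lipschitz.

With several periods in mind, we allow conditioning on more than the first coordinate, as in \cite{JP}.

\begin{proposition}\label{prop:grid}
Let $U$ be a random vector, let $X\sim\mu$ be one of its coordinates, and let $Y\sim\nu$. Put $\epsilon=\E\big|\E[Y|U]-X\big|$. For every grid $G$ there exists $Z\sim\nu$ with $\E[Z|U]=X$ and
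\[
\E|Z-Y|\le 3|G|\,\epsilon+4\int d_G\,d\nu .
\]
\end{proposition}

Taking $U=X$ and a sufficiently long and fine grid gives \eqref{eq:wiesel} with $K=3|G|$. The essential gain, however, is that slack cells contribute no error term, whatever their length and mass.

\subsection{Projection on to $\M(\mu,\nu)$: the exact order}
\begin{definition}\label{def:N}
For $\delta>0$, let $N(\delta)=N_{\mu,\nu}(\delta)$ be the least number of atoms of a finitely supported probability measure $\eta$ satisfying
\begin{equation}\label{eq:between}
u_\mu-\delta\le u_\eta\le u_\nu+\delta\qquad\text{on }\R .
\end{equation}
\end{definition}

The function $N$ is non-increasing, and it is finite by Lemma \ref{lem:count}. Our first main result is the following.

\begin{theorem}\label{thm:proj}
For every $\delta>0$ we have $\omega_{\mu,\nu}(\delta)\le25\,\delta N(\delta)$. If $\delta\le\int|x-\bar\mu|\,\mu(dx)$, then
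\[
\tfrac18\,\delta N(\delta)\le\omega_{\mu,\nu}(\delta)\le25\,\delta N(\delta).
\]
\end{theorem}

The restriction on $\delta$ only serves to ensure that some coupling has defect $\delta$. Since $\omega_{\mu,\nu}(\delta)\to0$ by Proposition \ref{prop:grid}, and $N\equiv1$ if $\mu$ is a Dirac mass, we always have $\delta N(\delta)\to0$ as $\delta\to0$.

\subsection{The modulus of continuity of MOT}
Let $T\ge2$ and let $\bmu=(\mu_1,\dots,\mu_T)\in\Pone^T$ be increasing in convex order. Let $B_\delta(\bmu)$ be the set of all such tuples $\bmu'$ with $\max_tW_1(\mu_t,\mu_t')\le\delta$, and put
\[
\mathbf N(\delta)=\sum_{t=1}^{T-1}N_{\mu_t,\mu_{t+1}}(\delta).
\]
We consider weak costs in the sense of \cite{GRST,BJMP2}. Let $\mathcal C$ be the set of tuples $c=(c_1,\dots,c_{T-1})$, where $c_t:\R^t\times\Pone\to\R$ is convex in its last argument and $1$-Lipschitz for the metric $\sum_s|x_s-x_s'|+W_1(p,p')$. With $X_{1:t}=(X_1,\dots,X_t)$, define
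\[
V_c(\bmu)=\inf\sum_{t=1}^{T-1}\E\,c_t\big(X_{1:t},\Law(X_{t+1}|X_{1:t})\big),
\]
where the infimum is over martingales with marginals $\bmu$. The usual MOT problem with a $1$-Lipschitz cost $f:\R^T\to\R$ corresponds to $c_{T-1}(x,p)=\int f(x,y)\,p(dy)$ and $c_t=0$ for $t<T-1$. Our second main result is as follows.

\begin{theorem}\label{thm:value}
For every $\delta>0$,
\[
\frac{\delta\,\mathbf N(\delta)}{5(T-1)}\ \le\ \sup_{c\in\mathcal C}\ \sup_{\bmu'\in B_\delta(\bmu)}|V_c(\bmu)-V_c(\bmu')|\ \le\ 51\,T^2\,\delta\,\mathbf N(\delta).
\]
Moreover, if $\bmu'\in B_\delta(\bmu)$, then any martingale with one of these tuples as marginals can be coupled with a martingale with the other, so that $\E|X_t-X_t'|\le51\,\delta\,\mathbf N(\delta)$ for all $t$.
\end{theorem}

The last assertion contains the continuity theorem \cite[Theorem 2.11]{W}, because weakly convergent couplings whose marginals converge in $W_p$ converge in $W_p$. For the linear problem \eqref{eq:mot} we obtain the exact sensitivity to the second marginal.

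\begin{corollary}\label{cor:linear}
For every $\delta>0$,
\[
\tfrac15\,\delta N(\delta)\le\sup_{c,\,\nu'}|C(\mu,\nu)-C(\mu,\nu')|\le51\,\delta N(\delta).
\]
Here $c$ ranges over continuous costs of linear growth that are $1$-Lipschitz in $y$, and $\nu'$ over measures with $\mu\preceq_c\nu'$ and $W_1(\nu,\nu')\le\delta$.
\end{corollary}

We can also say exactly when the term $\zeta$ in \eqref{eq:wiesel} may be dropped.

\begin{corollary}\label{cor:lip}
The following are equivalent.
\begin{enumerate}[(i)]
\item There is a finitely supported $\eta$ with $\mu\preceq_c\eta\preceq_c\nu$.
\item There is $K$ such that $\inf_{\tilde\pi\in\M(\mu,\nu)}W_1^{nd}(\pi,\tilde\pi)\le K\epsilon_\pi$ for all $\pi\in\Pi(\mu,\nu)$.
\item There is $K$ such that $|V_c(\mu,\nu)-V_c(\mu',\nu')|\le K\big(W_1(\mu,\mu')\vee W_1(\nu,\nu')\big)$ for all $c\in\mathcal C$ and all $\mu'\preceq_c\nu'$.
\end{enumerate}
\end{corollary}

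\subsection{The forward start straddle and two examples}
The costs that realise the lower bounds above are either weak, or linear with no control on their Lipschitz constant in $x$. For jointly $1$-Lipschitz linear costs the upper bound holds at every pair, but we do not claim this for the lower bound. In many cases, however, it is attained by one fixed cost, the straddle of \cite{HN}.

\begin{proposition}\label{prop:straddle}
Let $c(x,y)=-|y-x|$ and $\delta>0$. Suppose that $a_0<\dots<a_n$ satisfy $\exc(a_{k-1},a_k)\ge\delta$ for all $k$, and put $\ell_k=a_k-a_{k-1}$. Then there is $\nu'\succeq_c\nu$ with $W_1(\nu,\nu')\le\delta$ and
\[
C(\mu,\nu)-C(\mu,\nu')\ge\frac{8\delta}9\sum_{k=2}^{n-1}\frac{\ell_{k-1}\ell_{k+1}}{(\ell_{k-1}+\ell_k+\ell_{k+1})^2}.
\]
\end{proposition}

In the next two examples $\delta\to0$, and the implied constants depend on $\sigma$ and $\Lambda$ respectively. In both, the modulus of continuity of the straddle value at $(\mu,\nu)$ is also of order $\delta N(\delta)$.

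\begin{example}\label{ex:gauss}
If $\mu=\mathcal N(0,\sigma^2)$ and $\nu=\mathcal N(0,1)$ with $0<\sigma<1$, then $N(\delta)\asymp\log\log(1/\delta)$.
\end{example}

\begin{example}\label{ex:dens}
If $\mu$ and $\nu$ are carried by $[0,1]$ and have densities between $1/\Lambda$ and $\Lambda$ there, then
\[
N(\delta)\asymp\int_0^1\frac{dz}{\sqrt{u_\nu(z)-u_\mu(z)+\delta}} .
\]
Suppose for instance that $u_\nu-u_\mu$ has finitely many zeros in $[0,1]$, each of finite order, and that the largest order is $\alpha$. Then the modulus is $\delta\log(1/\delta)$ for $\alpha=2$ and $\delta^{1/2+1/\alpha}$ for $\alpha>2$. For $\mu=\nu$ it is $\sqrt\delta$.
\end{example}

\section{Generic approximation results}\label{sec:approx}

The first two lemmas relate $N(\delta)$ to the excess and to grids.

\begin{lemma}\label{lem:count}
Let $\delta>0$.
\begin{enumerate}[(i)]
\item If $\eta$ satisfies \eqref{eq:between} and $\exc(a,b)>2\delta$, then $\eta((a,b))>0$.
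\item Let $a_0<\dots<a_n$ satisfy $\exc(a_{k-1},a_k)\le\delta$ for all $k$. If $\int(a_0-x)^+\mu(dx)\le\delta$ and $u_\mu(a_n)\le\delta$, then $N(\delta)\le n+1$.
\item For any $a<b$ there are $a=a_0<\dots<a_n=b$ with $\exc(a_{k-1},a_k)\le\delta$ for all $k$, and with equality for $k<n$.
\end{enumerate}
In particular $N(\delta)<\infty$, and there are at least $N(\delta)-2$ disjoint open intervals of excess $\delta$.
\end{lemma}

\begin{lemma}\label{lem:grid}
For every $\delta>0$ there is a grid with $|G|\le3N(\delta)$ and $\int d_G\,d\nu\le4\delta N(\delta)$.
\end{lemma}

In the next two lemmas $U$ is a random vector, $X$ is an integrable coordinate of $U$, and $Y$ is an integrable random variable.

\begin{lemma}\label{lem:limit}
Let $(\mathcal G_j)$ be an increasing sequence of $\sigma$-fields generating $\sigma(U)$. Suppose that $\Law(Z_j)\to\nu$ in $W_1$ and $\E\big|\E[Z_j-X|\mathcal G_j]\big|\to0$. Then there exists $Z\sim\nu$ with $\E[Z|U]=X$ and $\E|Z-Y|\le\liminf_j\E|Z_j-Y|$.
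\end{lemma}

The last lemma prevents errors from being amplified from one period to the next.

\begin{lemma}\label{lem:relabel}
Suppose that $\E[Y|U]=X$, and let $X'$ be a coordinate of $U$ with the same law as $X$. Then there exists $Z$ with the same law as $Y$ such that $\E[Z|U]=X'$ and $\E|Z-Y|\le\E|X-X'|$.
\end{lemma}

\section{Proof of Proposition \ref{prop:grid}}\label{sec:grid}

\subsection{Proof of Proposition \ref{prop:grid} for finitely supported measures}
Assume that $U$ and $Y$ take finitely many values. We call the values $v$ with $\mathbb P(U=v)>0$ \emph{labels}, and write $x_v$ for the value of $X$ on $\{U=v\}$. Let $\Gamma$ be the compact set of families $\gamma=(\gamma_v)$ of non-negative measures with $\gamma_v(\R)=\mathbb P(U=v)$ and $\sum_v\gamma_v=\nu$. Put
\[
b_v=b_v(\gamma)=\int(y-x_v)\,\gamma_v(dy),\qquad \epsilon(\gamma)=\sum_v|b_v|,\qquad\gamma_A=\sum_{v\in A}\gamma_v .
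\]
The family $\gamma^0_v=\mathbb P(U=v,\,Y\in\cdot)$ belongs to $\Gamma$, and $\epsilon(\gamma^0)=\epsilon$. Since $\sum_vb_v=0$, every set $A$ of labels with $\sum_{v\in A}b_v>0$ satisfies
\begin{equation}\label{eq:cut}
u_\mu(z)\ge\sum_{v\notin A}\mathbb P(U=v)(x_v-z)>\int(y-z)\,\gamma_{A^c}(dy),\qquad z\in\R .
\end{equation}

The following chain is a version of the exchange tuples of \cite{W}. Property \eqref{eq:key} is what controls its length.

\begin{lemma}\label{lem:chain}
Let $\gamma\in\Gamma$ with $\epsilon(\gamma)>0$. There are distinct labels $v_0,\dots,v_m$ with $b_{v_0}>0>b_{v_m}$, and points
\[
l_1<r_1\le l_2<r_2\le\dots\le l_m<r_m
\]
with $r_i\in\supp\gamma_{v_{i-1}}$ and $l_i\in\supp\gamma_{v_i}$, such that
\begin{equation}\label{eq:key}
\exc(r_i,r_{i+2})>0\qquad\text{for }1\le i\le m-2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $l(v)$ and $r(v)$ be the smallest and largest points of $\supp\gamma_v$. Choose $v_0$ with $b_{v_0}>0$. Given $v_{i-1}$, put
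\[
r_i=r(v_{i-1}),\qquad A_i=\{v_0\}\cup\{v:l(v)<r_i\}.
\]
If $A_i$ contains a label with $b_v<0$, call it $v_i$, set $m=i$ and stop. Otherwise let $v_i$ maximise $r(\cdot)$ over $A_i$.

In the second case \eqref{eq:cut} applies to $A_i$, and we claim that $r_{i+1}>r_i$. If not, $\gamma_{A_i}$ is carried by $(-\infty,r_i]$, while $\gamma_{A_i^c}$ is carried by $[r_i,\infty)$. Then \eqref{eq:cut} gives $u_\mu(r_i)>u_\nu(r_i)$, contradicting $\mu\preceq_c\nu$. Hence the procedure stops and the labels are distinct.

Put $l_i=l(v_i)$. Since $v_i\in A_i\setminus\{v_0\}$, we have $l_i<r_i$. For $i<m$ the label $v_{i+1}$ is not in $A_i$, because either $b_{v_{i+1}}<0$ or $r(v_{i+1})>r(v_i)$. Thus $l_{i+1}\ge r_i$.

To prove \eqref{eq:key}, write $a=r_i$, $z=r_{i+1}$, $b=r_{i+2}$ and $z=ta+(1-t)b$, where $t\in(0,1)$. Inequality \eqref{eq:cut} applies to $A=A_i$ and to $B=A_{i+1}\supseteq A$. Using it at $a$ and at $b$ respectively, we obtain
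\begin{align*}
L_{a,b}(z)&>t\int(y-a)\,\gamma_{A^c}(dy)+(1-t)\int(y-b)\,\gamma_{B^c}(dy)\\
&=\int t(y-a)\,\gamma_{B\setminus A}(dy)+\int(y-z)\,\gamma_{B^c}(dy).
\end{align*}
The measures $\gamma_A$, $\gamma_{B\setminus A}$ and $\gamma_{B^c}$ are carried by $(-\infty,z]$, $[a,b]$ and $[z,\infty)$ respectively. Also $t(y-a)\ge(y-z)^+$ on $[a,b]$. Hence the last line is at least $u_\nu(z)$.
\end{proof}

Let $\mathcal F$ be the set of $1$-Lipschitz functions that are affine on every tight cell, and define a pseudometric on $\Gamma$ by
\[
\|\gamma'-\gamma\|=\sum_v\sup_{f\in\mathcal F}\int f\,d(\gamma_v'-\gamma_v).
\]

\begin{lemma}\label{lem:step}
If $\epsilon(\gamma)>0$, there is $\gamma'\in\Gamma$ with $\epsilon(\gamma')<\epsilon(\gamma)$ and $\|\gamma'-\gamma\|\le3|G|\,(\epsilon(\gamma)-\epsilon(\gamma'))$.
\end{lemma}

\begin{proof}
Take the chain of Lemma \ref{lem:chain}. Put $\sigma_i=(\delta_{r_i}-\delta_{l_i})/(r_i-l_i)$ for $1\le i\le m$, and $\sigma_0=\sigma_{m+1}=0$. Define
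\[
\gamma'_{v_i}=\gamma_{v_i}+\lambda(\sigma_i-\sigma_{i+1}),\qquad 0\le i\le m,
\]
and leave the other labels unchanged. Mass is removed only at atoms of $\gamma_{v_i}$, and the changes sum to zero. So $\gamma'\in\Gamma$ for small $\lambda>0$. As $\int y\,\sigma_i(dy)=1$ for $1\le i\le m$, the number $b_{v_0}$ decreases by $\lambda$, the number $b_{v_m}$ increases by $\lambda$, and no other $b_v$ changes. For small $\lambda$ this gives $\epsilon(\gamma')=\epsilon(\gamma)-2\lambda$.

The labels $v_0$ and $v_m$ contribute at most $\lambda$ each to $\|\gamma'-\gamma\|$. For $0<i<m$, the label $v_i$ contributes at most $2\lambda$. It contributes nothing if $J_i=(l_i,r_{i+1})$ lies in a tight cell, since $\sigma_i-\sigma_{i+1}$ is carried by the closure of $J_i$ and annihilates affine functions.

The intervals $J_i$ and $J_j$ are disjoint for $|i-j|\ge2$, so at most $2|G|$ of them meet $G$. A cell containing $J_i$ and $J_j$ with $i<j$ contains $(r_i,r_{i+2})$, and is tight by \eqref{eq:key}. So at most $|G|-1$ of the intervals lie in slack cells. Altogether
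\[
\|\gamma'-\gamma\|\le2\lambda+2\lambda(3|G|-1)=6|G|\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid} for finitely supported measures]
The set
\[
\{\gamma\in\Gamma:\ \|\gamma-\gamma^0\|+3|G|\,\epsilon(\gamma)\le3|G|\,\epsilon\}
\]
is compact and contains $\gamma^0$. Let $\gamma$ minimise $\epsilon(\cdot)$ on it. The modification of Lemma \ref{lem:step} does not leave this set, so $\epsilon(\gamma)=0$.

Given a $1$-Lipschitz function $f$, replace it by its chord on each bounded tight cell, and by its value at the endpoint on each unbounded cell. The new function lies in $\mathcal F$ and differs from $f$ by at most $2d_G$. Kantorovich--Rubinstein duality, for measures of equal mass, therefore gives
\[
\sum_vW_1(\gamma_v,\gamma_v^0)\le\|\gamma-\gamma^0\|+\sum_v\int2d_G\,d(\gamma_v+\gamma_v^0)\le3|G|\,\epsilon+4\int d_G\,d\nu .
\]
On $\{U=v\}$ we draw $Z$ from $Y$ according to an optimal coupling of $\gamma_v^0$ and $\gamma_v$. Then $Z$ has the required properties.
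\end{proof}

\subsection{Proof of Proposition \ref{prop:grid} for general measures}
Let $(\mathcal G_j)$ be finite $\sigma$-fields increasing to $\sigma(U)$, and put $X_j=\E[X|\mathcal G_j]$. Choose an integer $R\ge j$ such that $[-R,R]$ contains $G$ and the values of $X_j$. On $\{|Y|\le R\}$, define $Y_j$ by rounding $Y$ at random to an adjacent multiple of $1/j$, so that $\E[Y_j|Y]=Y$ there. On each of the events $\{Y>R\}$ and $\{Y<-R\}$, let $Y_j$ be the mean of $Y$ over that event. Then $\E|Y_j-Y|\to0$.

The laws $\mu_j,\nu_j$ of $X_j,Y_j$ both have mean $\bar\mu$. By Jensen's inequality,
\[
u_{\mu_j}\le u_\mu\le u_\nu\le u_{\nu_j}\qquad\text{on }[-R,R].
\]
Outside this interval, $u_{\mu_j}(z)=(\bar\mu-z)^+\le u_{\nu_j}(z)$. Hence $\mu_j\preceq_c\nu_j$, and every cell that is slack for $(\mu,\nu)$ is slack for $(\mu_j,\nu_j)$. We apply the finite case with the atoms of $\mathcal G_j$ as labels. It yields $Z_j\sim\nu_j$ with $\E[Z_j|\mathcal G_j]=X_j$ and
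\[
\E|Z_j-Y_j|\le3|G|\big(\epsilon+\E|Y_j-Y|\big)+4\int d_G\,d\nu_j ,
\]
where $d_G$ still refers to $(\mu,\nu)$. Since $d_G$ is Lipschitz, Lemma \ref{lem:limit} completes the proof.\qed

\section{Proof of Theorem \ref{thm:proj}}\label{sec:thm}

\subsection{The upper bound}
Apply Proposition \ref{prop:grid} with the grid of Lemma \ref{lem:grid}. If $\epsilon\le\delta$, we obtain $Z\sim\nu$ with
\begin{equation}\label{eq:upper}
\E[Z|U]=X,\qquad \E|Z-Y|\le9N(\delta)\,\epsilon+16\,\delta N(\delta)\le25\,\delta N(\delta).
\end{equation}
For $U=X$ and $(X,Y)\sim\pi$, the law $\tilde\pi$ of $(X,Z)$ lies in $\M(\mu,\nu)$, and $W_1^{nd}(\pi,\tilde\pi)\le\E|Z-Y|$.\qed

\subsection{The lower bound}
For $R>\delta$ let $\kappa_R$ give mass $\delta/(2R)$ to each of $\pm R$, and the remaining mass to $0$. The convolution $\nu_R=\nu*\kappa_R$ satisfies $\nu\preceq_c\nu_R$ and $W_1(\nu,\nu_R)\le\delta$. Moreover,
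\begin{equation}\label{eq:lift}
u_{\nu_R}(z)-u_\nu(z)=\frac\delta2\int\Big(1-\frac{|y-z|}R\Big)^+\nu(dy)\ \longrightarrow\ \frac\delta2\qquad(R\to\infty),
\end{equation}
locally uniformly in $z$. This has the following consequence.

\begin{lemma}\label{lem:room}
Let $S\subset\R$ be bounded. Then the following holds for all large $R$. If $\hat\pi\in\M(\mu,\hat\nu)$ and $u_{\hat\nu}\le u_\nu+\frac\delta3\mathbf 1_S$, there is $\pi'\in\M(\mu,\nu_R)$ with $\hat\pi_x\preceq_c\pi_x'$ for $\mu$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Take $R$ so large that $u_{\nu_R}\ge u_\nu+\delta/3$ on $S$. Then $\hat\nu\preceq_c\nu_R$, and we compose $\hat\pi$ with a martingale kernel from $\hat\nu$ to $\nu_R$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $T=2$ and $\delta>0$. There are $c\in\mathcal C$ and $R>\delta$ such that
\[
V_c(\mu,\nu_R)\le V_c(\mu,\nu)-\tfrac13\big(N(\delta)-2\big)\delta .
\]
\end{lemma}

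\begin{proof}
By Lemma \ref{lem:count} there are disjoint bounded open intervals $I_1,\dots,I_n$ of excess at least $\delta$, with $n\ge N(\delta)-2$. For $x\in I_k$ let $q_x$ be the result of sweeping $\delta_x$ out of $I_k$. For all other $x$ let $q_x=\delta_x$. The measure $q_x$ has mean $x$ and increases stochastically with $x$, so $W_1(q_x,q_{x'})=|x-x'|$. Hence
\[
c(x,p)=\sup_{z\in\R}\big(u_{q_x}(z)-u_p(z)\big)\ge0
\]
is $1$-Lipschitz. In $p$ it is convex, and non-increasing for the convex order.

Let $\pi\in\M(\mu,\nu)$ and $I_k=(a,b)$. If $x\in I_k$, the chord of $z\mapsto(x-z)^+$ over $[a,b]$ equals $u_{q_x}$ there. If $x\notin I_k$, it equals $(x-z)^+$, which is at most $u_{\pi_x}(z)$. Integration in $x$ gives
\[
L_{a,b}(z)-u_\nu(z)\le\int_{I_k}\big(u_{q_x}(z)-u_{\pi_x}(z)\big)\,\mu(dx),\qquad z\in[a,b],
\]
and therefore
\begin{equation}\label{eq:trap}
H_k:=\int_{I_k}c(x,\pi_x)\,\mu(dx)\ge\delta .
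\end{equation}
Put $\theta_k=\delta/(3H_k)\in(0,1)$. For $x\in I_k$ define a measure $\hat\pi_x$ with mean $x$ by
\[
u_{\hat\pi_x}=(1-\theta_k)u_{\pi_x}+\theta_k\max(u_{\pi_x},u_{q_x})=u_{\pi_x}+\theta_k(u_{q_x}-u_{\pi_x})^+ .
\]
Then $c(x,\hat\pi_x)=(1-\theta_k)c(x,\pi_x)$. For all other $x$ put $\hat\pi_x=\pi_x$. The cost of $\hat\pi$ is lower than that of $\pi$ by $\sum_k\theta_kH_k=n\delta/3$.

For $x\in I_k$, the function $(u_{q_x}-u_{\pi_x})^+$ vanishes outside $I_k$ and is bounded by $c(x,\pi_x)$. So the second marginal of $\hat\pi$ satisfies $u_{\hat\nu}\le u_\nu+\frac\delta3\mathbf 1_S$, where $S=\bigcup_kI_k$. Lemma \ref{lem:room} provides $R$, independent of $\pi$, and an element of $\M(\mu,\nu_R)$ that costs no more than $\hat\pi$. Now take the infimum over $\pi$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:proj}]
Write $N=N(\delta)$, and take $c$ and $R$ from Lemma \ref{lem:lower}. The functional $F(\pi)=\int c(x,\pi_x)\,\mu(dx)$ is $1$-Lipschitz for $W_1^{nd}$. Let $(X,Y')$ have law $\pi'\in\M(\mu,\nu_R)$. Choose $Y\sim\nu$ with $\E|Y-Y'|\le\delta$, and let $\pi$ be the law of $(X,Y)$. Then $\epsilon_\pi\le\delta$ and $F(\pi)\le F(\pi')+\delta$. For every $\tilde\pi\in\M(\mu,\nu)$,
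\[
W_1^{nd}(\pi,\tilde\pi)\ge F(\tilde\pi)-F(\pi)\ge V_c(\mu,\nu)-F(\pi')-\delta .
\]
Optimising over $\pi'$ gives $\omega_{\mu,\nu}(\delta)\ge(N-5)\delta/3$.

Next, $\mu\times\nu$ has defect $\int|x-\bar\mu|\,\mu(dx)\ge\delta$. So some mixture $\pi$ of $\mu\times\nu$ and a martingale coupling has $\epsilon_\pi=\delta$. The defect is $1$-Lipschitz for $W_1^{nd}$, because $(x,p)\mapsto|\bar p-x|$ is $1$-Lipschitz; compare \cite[Lemma 2.1]{W}. Hence $\omega_{\mu,\nu}(\delta)\ge\delta$. Finally, $\max\{1,(N-5)/3\}\ge N/8$.
\end{proof}

\section{Proofs of remaining results in Section \ref{sec:main}}\label{sec:rest}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Write $N_t=N_{\mu_t,\mu_{t+1}}$. Fix $\bmu'\in B_\delta(\bmu)$ and a martingale law with marginals $\bmu'$. We construct, one date at a time, a process $X'$ with this law and two processes $Y$ and $X$ with marginals $\bmu$. As in \cite{GO}, each $Y_t$ is drawn from $X_t'$ by an optimal coupling, so that $\E|Y_t-X_t'|\le\delta$. We put $U_t=(X_s',Y_s,X_s)_{s\le t}$, and start with $X_1=Y_1$.

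Given $U_t$, draw $X'_{t+1}$ from its prescribed kernel given $X'_{1:t}$, using independent randomness. Then draw $Y_{t+1}$. Since $\E[X_{t+1}'|U_t]=X_t'$, we have $\E\big|\E[Y_{t+1}|U_t]-Y_t\big|\le2\delta$. By \eqref{eq:upper} there is $Z\sim\mu_{t+1}$ with
\[
\E[Z|U_t]=Y_t,\qquad\E|Z-Y_{t+1}|\le50\,\delta N_t(2\delta).
\]
As $X_t$ and $Y_t$ have the same law, Lemma \ref{lem:relabel} gives $X_{t+1}\sim\mu_{t+1}$ with
\[
\E[X_{t+1}|U_t]=X_t,\qquad\E|X_{t+1}-Z|\le\E|X_t-Y_t| .
\]
Thus $X$ is a martingale, and by induction $\E|X_t-Y_t|\le50\,\delta\sum_{s<t}N_s(2\delta)$. It follows that $\E|X_t-X_t'|\le51\,\delta\,\mathbf N(\delta)$. The same bound holds with the roles of $\bmu$ and $\bmu'$ exchanged, because $N_{\mu_s',\mu_{s+1}'}(2\delta)\le N_s(\delta)$ by \eqref{eq:between}. This proves the last assertion.

Let $c\in\mathcal C$. By construction, $\Law(X'_{t+1}|U_t)=\Law(X'_{t+1}|X'_{1:t})$. Jensen's inequality for the continuous convex function $c_t(x,\cdot)$, followed by the Lipschitz bound, gives
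\begin{align*}
\E\,c_t\big(X_{1:t},\Law(X_{t+1}|X_{1:t})\big)&\le\E\,c_t\big(X_{1:t},\Law(X_{t+1}|U_t)\big)\\
&\le\E\,c_t\big(X'_{1:t},\Law(X'_{t+1}|X'_{1:t})\big)+\sum_{s\le t+1}\E|X_s-X_s'| .
\end{align*}
Summing over $t$, optimising, and exchanging $\bmu$ and $\bmu'$ yields the upper bound.

For the lower bound choose $t$ with $N:=N_t(\delta)\ge\mathbf N(\delta)/(T-1)$. Put $\mu_s'=\mu_s$ for $s\le t$ and $\mu_s'=\mu_s*\kappa_R$ for $s>t$. Then $\bmu'\in B_\delta(\bmu)$. Consider a cost whose only non-zero term is $c_t(x_{1:t},p)=c(x_t,p)$. Its value equals the two-marginal value for the dates $t$ and $t+1$. Indeed, one inequality is Jensen's, and the other follows by concatenating martingale couplings into a Markov chain. Lemma \ref{lem:lower} now shows that the supremum is at least $(N-2)\delta/3$.

For $c(x,p)=\int|y|\,p(dy)=2u_p(0)-\bar p$, the difference of the values tends to $\delta$ as $R\to\infty$, by \eqref{eq:lift}. Since $\max\{1,(N-2)/3\}\ge N/5$, the lower bound follows.
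\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
If the first marginals agree, the coupling just constructed has $X_1=X_1'$. This gives the upper bound.

For the lower bound let $\zeta>0$. By Lemma \ref{lem:lower}, a nearly optimal $\pi'\in\M(\mu,\nu_R)$ for the weak cost of that lemma satisfies
\[
\int W_1(\pi_x,\pi'_x)\,\mu(dx)\ge\tfrac13\big(N(\delta)-2\big)\delta-\zeta\qquad\text{for all }\pi\in\M(\mu,\nu).
\]
On the line, $W_1$ is the $L^1$-distance between distribution functions. So the left-hand side equals $\sup_h\int c_h\,d(\pi-\pi')$, where $c_h(x,y)=\int_0^yh(x,z)\,dz$ and $h$ ranges over the functions in $C_c(\R^2)$ with $|h|\le1$. This integral is affine and continuous in each of $\pi$ and $h$, and $\M(\mu,\nu)$ is convex and weakly compact. The minimax theorem \cite{Si} therefore allows us to exchange $\inf_\pi$ and $\sup_h$. Letting $\zeta\to0$, we see that the supremum in the corollary is at least $(N(\delta)-2)\delta/3$. The cost $|y|$ shows, as above, that it is also at least $\delta$.
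\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
If (i) holds, then $N$ is bounded, and Theorems \ref{thm:proj} and \ref{thm:value} give (ii) and (iii). Conversely, assume (ii) or (iii). If $\mu$ is a Dirac mass, (i) is trivial. Otherwise the lower bounds in these theorems show that $N$ is bounded, say by $n$.

Take $\eta_j$ with at most $n$ atoms satisfying \eqref{eq:between} for $\delta=1/j$. The functions $u_{\eta_j}$ are convex and $1$-Lipschitz. A subsequence therefore converges locally uniformly to a convex function between $u_\mu$ and $u_\nu$. The limit is the potential of a measure $\eta$ with $\mu\preceq_c\eta\preceq_c\nu$. Taking second derivatives shows that $\eta_j\to\eta$ weakly along the subsequence, so $|\supp\eta|\le n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:straddle}]
Let $\pi\in\M(\mu,\nu)$ and $I_k=(a_{k-1},a_k)$, and define $q_x$ as in Lemma \ref{lem:lower}. For $x\in I_k$, the potential $u_{q_x}$ is at most $u_{\pi_x}$ outside $I_k$. It is affine on $I_k$, so there it lies below the chord of $u_{\pi_x}$. By \eqref{eq:green}, $u_{q_x}-u_{\pi_x}\le\ell_k\pi_x(I_k)/4$. Hence \eqref{eq:trap} gives $\pi(I_k\times I_k)\ge4\delta/\ell_k$.

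For $2\le k\le n-1$ put $\ell_k^*=\ell_{k-1}+\ell_k+\ell_{k+1}$. Take a part of $\pi|_{I_k\times I_k}$ of mass $4\delta/(9\ell_k^*)$, and sweep its second coordinate out of $(a_{k-2},a_{k+1})$. This preserves the martingale property. It raises the potential of the second marginal by at most $\delta/9$, and only on that interval. For $x,y\in I_k$, sweeping raises the mean distance from $x$ by
\[
2g_{a_{k-2},a_{k+1}}(x,y)\ge2\ell_{k-1}\ell_{k+1}/\ell_k^* .
\]
So $\int|y-x|\,d\pi$ increases by at least $8\delta\ell_{k-1}\ell_{k+1}/(9(\ell_k^*)^2)$.

We do this for all $k$ at once. Each point lies in at most three of the intervals $(a_{k-2},a_{k+1})$, so Lemma \ref{lem:room} applies with $S=[a_0,a_n]$. Since $|y-x|$ is convex in $y$, the claim follows with $\nu'=\nu_R$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:gauss}]
We have $\log u_\mu(z)\sim-z^2/(2\sigma^2)$ and $\log u_\nu(z)\sim-z^2/2$ as $z\to\infty$. Fix $\rho\in(1,1/\sigma)$. There is $a_0>0$ such that $u_\mu(a)\le u_\nu(\rho a)$ for $a\ge a_0$. As potentials are decreasing, this gives $\exc(a,\rho a)\le0$, and by symmetry $\exc(-\rho a,-a)\le0$. Since $u_\nu>u_\mu$, we can split $[-a_0,a_0]$ into finitely many intervals of non-positive excess. Add the points $\pm a_0\rho^k$ until $u_\mu(a_0\rho^k)\le\delta$. Lemma \ref{lem:count}(ii) then gives $N(\delta)=O(\log\log(1/\delta))$.

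Now take $\rho=2/\sigma$, and enlarge $a_0$ if necessary. Evaluating the chord at $\rho a$ gives
\[
\exc(a,2\rho a)\ge\tfrac12u_\mu(a)-u_\nu(\rho a)\ge\tfrac14u_\mu(a),\qquad a\ge a_0 .
\]
For small $\delta$ this exceeds $2\delta$ as long as $a\le\sigma\sqrt{\log(1/\delta)}$. The points $a_0(2\rho)^k$ thus delimit a number of order $\log\log(1/\delta)$ of adjacent intervals with excess above $2\delta$, whose lengths are in geometric progression. Lemma \ref{lem:count}(i) gives the lower bound for $N(\delta)$, and Proposition \ref{prop:straddle} gives the one for the straddle.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:dens}]
Put $D=u_\nu-u_\mu$, $s=\sqrt{D+\delta}$ and $J=\int_0^1dz/s(z)$. Since $D\ge0$ and $D''\le\Lambda$ on $\R$, we have $(D')^2\le2\Lambda D$, so $|s'|\le\sqrt\Lambda$. As $D(0)=0$, it follows that $J\to\infty$ as $\delta\to0$. For $z\in[a,b]\subseteq[0,1]$,
\begin{equation}\label{eq:parabola}
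\frac{(z-a)(b-z)}{2\Lambda}\le L_{a,b}(z)-u_\mu(z)\le\frac{\Lambda(b-a)^2}8 .
\end{equation}
If $\exc(a,b)\le2\delta$, the middle term is at most $2s(z)^2$. Then $\int_a^bdz/s=O(1)$, and so the oscillation of $\log s$ on $[a,b]$ is $O(1)$ too. By Lemma \ref{lem:count}(i), the atoms of a minimal $\eta$ split $[0,1]$ into at most $N(\delta)+1$ such intervals. Hence $J=O(N(\delta))$.

Next take $0=a_0<\dots<a_n=1$ from Lemma \ref{lem:count}(iii), and put $\ell_k=a_k-a_{k-1}$. Let $k<n$. By \eqref{eq:parabola}, $s^2\le\Lambda\ell_k^2/8$ at a point where the excess of $(a_{k-1},a_k)$ is attained, and $s^2\ge\ell_k^2/(8\Lambda)$ at the midpoint. So $s\asymp\ell_k$ on all of $[a_{k-1},a_k]$. It follows that $n\asymp J$, and Lemma \ref{lem:count}(ii) gives $N(\delta)=O(J)$. It also follows that $\ell_k\asymp\ell_{k+1}$ for $k<n-1$. Proposition \ref{prop:straddle}, applied to $a_0,\dots,a_{n-1}$, then gives a lower bound of order $\delta J$ for the straddle.
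\end{proof}

\appendix
\section{Proofs of approximation results}

Write $P_\eta(z)=\int(z-y)^+\eta(dy)=u_\eta(z)+z-\bar\eta$.

\begin{proof}[Proof of Lemma \ref{lem:count}]
(i) If $\eta((a,b))=0$, then $u_\eta$ is affine on $[a,b]$. So $L_{a,b}\le u_\eta+\delta\le u_\nu+2\delta$ there.

(ii) Project $\mu$ on to $[a_0,a_n]$, then sweep all mass out of each $(a_{k-1},a_k)$. Call the result $\eta$. On $[a_{k-1},a_k]$ we have $u_\eta=L_{a_{k-1},a_k}-u_\mu(a_n)$. On $[a_n,\infty)$ we have $u_\eta=0$. For $z\le a_0$,
\[
u_\eta(z)-u_\mu(z)=P_\mu(a_0)-P_\mu(z)-u_\mu(a_n)\in[-\delta,\delta].
\]
In each case \eqref{eq:between} holds.

(iii) If $\exc(a_{k-1},b)\le\delta$, put $a_k=b$. Otherwise, by continuity, choose $a_k\in(a_{k-1},b)$ with $\exc(a_{k-1},a_k)=\delta$. Then $a_k-a_{k-1}\ge4\delta$, so the procedure stops.

For the last assertion, combine (ii) and (iii) on a sufficiently large interval $[a,b]$.
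\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let $\eta$ satisfy \eqref{eq:between} and have atoms $z_1<\dots<z_N$, where $N=N(\delta)$. Put $L=u_\eta+\delta$, so that $u_\mu\le L\le u_\nu+2\delta$. A bounded interval on which $L$ is affine and at most $u_\nu$ has non-positive excess. We start with $G=\{z_1,\dots,z_N\}$ and add at most $2N$ points.

By convexity, the set $\{z\in(z_j,z_{j+1}):u_\nu(z)<L(z)\}$ is empty or an open interval $(a,b)$. In the latter case add $a$ and $b$ to $G$. All other cells in $(z_j,z_{j+1})$ are slack. On $[a,b]$ we have $L-2\delta\le u_\nu\le L$, so
\[
\int_{(a,b)}\dist(y,G)\,\nu(dy)=u_\nu(a)+u_\nu(b)-2u_\nu\big(\tfrac{a+b}2\big)\le4\delta .
\]

On $[z_N,\infty)$ we have $L=\delta$. Add the smallest $b\ge z_N$ with $u_\nu(b)\le2\delta$. Then $(z_N,b)$ is empty or slack, and $(b,\infty)$ contributes at most $2\delta$ to $\int d_G\,d\nu$.

Letting $z\to-\infty$ in \eqref{eq:between} gives $\bar\eta\le\bar\nu+\delta$. Hence $L\le u_\nu-P_\nu+2\delta$ on $(-\infty,z_1]$. Add the largest $a\le z_1$ with $P_\nu(a)\le2\delta$. Then $(a,z_1)$ is empty or slack, and $(-\infty,a)$ contributes at most $2\delta$. In total, $\int d_G\,d\nu\le4\delta(N-1)+4\delta$.
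\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
By tightness, along a subsequence realising the limit inferior, $(U,Y,Z_j)$ converges in law to some $(U,Y,Z)$ with $Z\sim\nu$. The $Z_j$ are uniformly integrable. So $\E|Z_j-Y|\to\E|Z-Y|$, and $\E[h(U)(Z_j-X)]\to\E[h(U)(Z-X)]$ for every bounded continuous $h$. With $h_j=\E[h(U)|\mathcal G_j]$,
\[
\big|\E[h(U)(Z_j-X)]\big|\le\E\big[|h(U)-h_j|\,|Z_j-X|\big]+\|h\|_\infty\,\E\big|\E[Z_j-X|\mathcal G_j]\big| .
\]
The first term tends to zero by martingale convergence and uniform integrability, and the second by assumption. Hence $\E[Z|U]=X$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relabel}]
We first prove a finite version. \emph{Let $Y_1,\dots,Y_n$ have means $x_1,\dots,x_n$, and let $(t_i)$ be a rearrangement of $(x_i)$. Then there is a random rearrangement $(Z_i)$ of $(Y_i)$ with $\E Z_i=t_i$ and $\sum_i\E|Z_i-Y_i|\le\sum_i|x_i-t_i|$.} The proof uses the known device of sorting by transpositions that waste no displacement; see \cite{PT}.

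Suppose that $(x_i)\ne(t_i)$. Among the indices with $t_j<x_j$, choose $j$ with $x_j$ minimal. The interval $H=[t_j,x_j)$ contains equally many of the $x_i$ and of the $t_i$. It contains $t_j$ but not $x_j$, so some $i$ has $x_i\in H$ and $t_i\notin H$. By minimality $t_i\ge x_i$, and therefore
\[
t_j\le x_i<x_j\le t_i .
\]
Toss an independent coin with success probability $(x_j-x_i)/\E(Y_j-Y_i)^+\le1$. Exchange $Y_i$ and $Y_j$ if it succeeds and $Y_i<Y_j$. This exchanges the two means at total $L^1$-cost $2(x_j-x_i)$, and it lowers $\sum_k|x_k-t_k|$ by the same amount. There are finitely many arrangements of the means, so iteration proves the finite version.

Now let $(U_i,Y_i)_{i\le n}$ be independent copies of $(U,Y)$, with corresponding coordinates $X_i,X_i'$. Let $(t_i)$ be the rearrangement of $(X_i)$ that is ordered like $(X_i')$. Then $w_n=\frac1n\sum_i|t_i-X_i'|$ is the $W_1$-distance between two empirical measures of the same law, so $\E w_n\to0$. Apply the finite version conditionally on $(U_1,\dots,U_n)$; with ties broken by index, all choices are measurable.

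Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $(U_I,Y_I)$ is a copy of $(U,Y)$, the variable $Z_I$ has the law of $Y$, and
\[
\E\big|\E[Z_I|U_I]-X_I'\big|\le\E w_n,\qquad\E|Z_I-Y_I|\le\E|X-X'|+\E w_n .
\]
Only joint laws matter in Lemma \ref{lem:limit}. We apply it with $X'$ in place of $X$ and $\mathcal G_n=\sigma(U)$ to finish the proof.
\end{proof}

\end{document}
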